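# The Graphical Lasso as a Distributionally Robust Estimator on the Data Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros-Velarde, Oh and Petersen showed that $\ell_p$-penalized inverse covariance estimators solve a distributionally robust problem over laws of symmetric matrices. Their worst-case law need not come from any distribution of the data. We prove their identity with ambiguity sets that contain only laws on $\mathbb R^d$. A Zolotarev ball around a smoothed empirical measure gives it for every norm penalty, sample size and dimension. For Gaussian data this ball covers the true law at radius of order $\sqrt{\log d/n}$. We then characterize the norms for which a transport ball around the unsmoothed empirical measure suffices. For $d\ge4$, the $\ell_p$ norm qualifies exactly when $p$ is an even integer or $p\ge d-1$. Finally, even if the radius may depend on the data, some transport cost reproduces the graphical lasso path if and only if $d\le3$.

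## 1 Introduction

The precision matrix $\Omega=\Sigma^{-1}$ of a zero-mean vector $X\in\mathbb R^d$ describes the conditional linear dependence among its coordinates. Let $X_1,\dots,X_n$ be a sample with empirical measure $\mathbb Q_n$ and second moment $A_n=\frac1n\sum_iX_iX_i^\top$. Likelihood methods estimate $\Omega$ through the loss $l(x;K)=x^\top Kx-\log\det K$, and they need regularization unless $n$ is much larger than $d$.

**The Graphical Lasso:** For a norm $\|\cdot\|$ on symmetric matrices and $\lambda>0$, consider

$$F(A_n,\lambda)=\min_{K\succ0}\{\operatorname{tr}(KA_n)-\log\det K+\lambda\|K\|\}.\tag{1}$$

The entrywise $\ell_1$ norm gives the graphical lasso (Yuan and Lin, 2007; Friedman et al., 2008). Banerjee et al. (2008) interpreted its dual as a worst case over covariance matrices near $A_n$. That constraint involves only second moments, so it does not define a neighborhood that shrinks to one distribution.

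**Distributionally Robust Optimization:** Given an ambiguity set $\mathcal B$ of laws, distributionally robust optimization (DRO) solves

$$V(\mathcal B)=\inf_{K\succ0}\ \sup_{Q\in\mathcal B}E_Q[l(X;K)].\tag{2}$$

Cisneros-Velarde, Oh and Petersen (2019, Theorem 2.1), cited below as COP, lift each observation to $W_i=X_iX_i^\top$. They take a Wasserstein ball of order $\rho$ and radius $\lambda$ around the empirical law $\mathbb P_n$ of the $W_i$, with entrywise $\ell_q$ ground norm. They prove that the robust value equals (1) for the dual $\ell_p$ norm. Their ball contains laws on all symmetric matrices, including indefinite ones, which no data vector can produce. They report that the direct formulation on $\mathbb R^d$ does not lead to the graphical lasso, without proving an obstruction.

Work on $\mathbb R^d$ has led to other estimators. Euclidean Wasserstein balls give spectral shrinkage (Nguyen et al., 2022; see also Peng et al., 2026). Xie (2026) obtains a weighted graphical lasso from $\ell_\infty$ perturbations, but as an upper bound on the robust objective. Tran et al. (2022) keep the lifted formulation. General conditions for equality between robust and regularized losses appear in Husain (2020), Wu et al. (2022) and Chu et al. (2024), and Li et al. (2022) obtain Tikhonov regularization from martingale transport. These results start from a given discrepancy. They do not decide whether a suitable one exists for (1).

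**Contributions:** We strengthen the theorem of COP by requiring every member of the ambiguity set to be a law of the data vector.

- We obtain the identity for every norm, every $n$, $d$ and $\lambda$, using a metric ball around a smoothed empirical measure. We determine how much smoothing is needed.
- We characterize the norms for which the identity holds with a transport ball around $\mathbb Q_n$. Whenever any cost works, the cost of COP works, applied to conditional second moments.
- For $d\ge4$, we prove that no transport cost yields the graphical lasso, even if only the estimators must agree and the radius is tuned to each sample.

Section 2 gives the general formulation, Section 3 treats transport balls, and Section 4 discusses the radius. Section 5 concludes. The proofs are in the appendices.

## 2 A Distributionally Robust Formulation on the Data Space

Throughout, $d\ge2$ and $\mathbb S_d$ is the space of symmetric matrices with $\langle B,S\rangle=\operatorname{tr}(BS)$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and $\|\cdot\|_p$ is the entrywise $\ell_p$ norm, with $1/p+1/q=1$. Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment, and put $M(Q)=E_Q[XX^\top]$. Gaussian laws $N(m,B)$ may be degenerate, and $\delta_x$ is a point mass.

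Problem (1) is strictly convex and coercive. Its unique minimizer $\hat K=\hat K_\lambda$ is characterized by

$$\hat K^{-1}=A_n+\lambda\hat Z,\qquad \hat Z\in\partial\|\hat K\|=\{Z:\|Z\|_*\le1,\ \langle Z,\hat K\rangle=\|\hat K\|\}.\tag{3}$$

Hence $\langle\hat K,A_n\rangle+\lambda\|\hat K\|=d$ and $F(A_n,\lambda)=d-\log\det\hat K$.

We use the second-order metric of Zolotarev (1976), measuring Hessians in the penalty norm:

$$\zeta(Q,Q')=\sup\Big\{E_Qf-E_{Q'}f:\ f\in C^2(\mathbb R^d),\ \sup_x\|\nabla^2f(x)\|\le2\Big\}.\tag{4}$$

This is a metric on $\mathcal P_2$, with value $+\infty$ when the means differ. As the center we take

$$\mathbb Q_{n,h}=\frac1n\sum_{i=1}^nN\big(\sqrt{1-h}\,X_i,\ hA_n\big),\qquad h\in[0,1].$$

It is a kernel estimate rescaled to have second moment $A_n$, as in the smoothed bootstrap (Silverman, 1986). It equals $\mathbb Q_n$ at $h=0$ and $N(0,A_n)$ at $h=1$.

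**Theorem 2.1** (DRO formulation on the data space). *Fix any norm, any sample, $\lambda>0$ and $h\in[0,1]$.*

*(a) If*

$$\hat K^{-1}\succeq(1-h)A_n,\tag{5}$$

*then*

$$\min_{K\succ0}\ \sup_{Q\in\mathcal P_2:\ \zeta(Q,\mathbb Q_{n,h})\le\lambda}E_Q[l(X;K)]=\min_{K\succ0}\{\operatorname{tr}(KA_n)-\log\det K+\lambda\|K\|\}.\tag{6}$$

*Both sides have the unique minimizer $\hat K$. At $\hat K$ the supremum is attained by*

$$Q^*=\frac1n\sum_{i=1}^nN\big(\sqrt{1-h}\,X_i,\ \hat K^{-1}-(1-h)A_n\big).$$

*(b) Condition (5) always holds if $h\ge1-1/d$. For the $\ell_p$ norms, $1\le p\le\infty$, it always holds if $h\ge1-2/d$.*

*(c) If (5) fails, then (6) fails for some sample with the same $n$ and $A_n$. For the graphical lasso, the constant $1-2/d$ cannot be lowered.*

There is no assumption on the distribution of the sample or on the rank of $A_n$. At $h=1$, the worst-case law is the fitted Gaussian graphical model $N(0,\hat K^{-1})$. Identity (6) concerns optimal values and optimizers; the two objectives may differ at other $K$.

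## 3 Transport Formulations Around the Empirical Measure

Theorem 2.1 changes both the metric and the center used by COP. We now determine when a transport ball around $\mathbb Q_n$ suffices.

We allow the general costs of Gozlan et al. (2017). A *transport cost* is a function $C:\mathbb R^d\times\mathcal P_2\to[0,\infty]$ that is convex in its second argument and satisfies $C(x,\delta_x)=0$. It may depend on $d$ and on the penalty, but not on the sample or its size. Its balls are

$$\mathcal B_C(r)=\Big\{\frac1n\sum_i\mu_i:\ \mu_i\in\mathcal P_2,\ \frac1n\sum_iC(X_i,\mu_i)\le r\Big\}.\tag{7}$$

An *ordinary* cost has the form $C(x,\mu)=\int c(x,y)\,\mu(dy)$. Ordinary costs give the usual Wasserstein balls, and general costs also cover martingale constraints. The counterpart of the cost of COP is

$$C_\rho(x,\mu)=\|M(\mu)-xx^\top\|_*^\rho,\qquad\rho\ge1.$$

Let $e_j(Y)$ be the $j$th elementary symmetric polynomial of the eigenvalues of $Y$. The set

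$$\Gamma_k=\{Y\in\mathbb S_d:\ e_1(Y),\dots,e_k(Y)\ge0\}$$

is a closed convex cone (Gårding, 1959; Renegar, 2006), and $\Gamma_d$ is the positive semidefinite cone. Call a norm *$k$-admissible* if

$$K^{1/2}ZK^{1/2}\in\Gamma_k\quad\text{for all }K\succ0\text{ and }Z\in\partial\|K\|.$$

**Theorem 3.1** (Penalties with a transport formulation). *Fix a norm and $\rho\in[1,\infty)$, and consider the property*

$$V(\mathcal B_C(\lambda^\rho))=F(A_n,\lambda)\quad\text{for all samples and all }\lambda>0.\tag{8}$$

*The following are equivalent.*

1. *Property (8) holds for $C=C_\rho$.*
2. *Property (8) holds for some transport cost.*
3. *The norm is $d$-admissible if $\rho>1$, or $(d-1)$-admissible if $\rho=1$.*

*In that case, the unique robust estimator for $C_\rho$ is $\hat K_\lambda$.*

Statement 1 says exactly that the identity of COP survives when their ball is restricted to laws on positive semidefinite matrices. Indeed, feasible laws $\mu_i$ give the member $\frac1n\sum_i\delta_{M(\mu_i)}$ of their ball, with the same expected loss. Conversely, take a member of their ball supported on that cone, with conditional means $G_i$ under an optimal coupling. By Jensen's inequality, the laws $\mu_i=N(0,G_i)$ are feasible in (7).

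**Corollary 3.2** (The $\ell_p$ penalties). *Consider $\|\cdot\|_p$, and let $\mathcal I_d=\{2,4,6,\dots\}\cup[d-1,\infty]$.*

*(a) For $\rho>1$, some cost satisfies (8) if and only if $p\in\mathcal I_d$.*

*(b) For $\rho=1$, some cost satisfies (8) if and only if $p\in\mathcal I_d$ or $d\le3$.*

*(c) If $d\ge3$ and $p<\infty$, no ordinary cost satisfies (8), for any $\rho$.*

**Remark 3.3.** Theorem 3.1 covers sparse estimators in every dimension. Take the weighted penalty $\sum_{j,k}w_{jk}|K_{jk}|$ with symmetric positive weights satisfying $w_{jj}\ge\sum_{k\ne j}w_{jk}$. Its subgradients at $K\succ0$ are diagonally dominant with positive diagonal, so it is $d$-admissible.

Property (8) fixes the radius and requires equal values. One might hope to recover the estimator alone, with a data-dependent radius. This happens for the lasso, whose path is obtained from Wasserstein DRO through the square-root lasso (Blanchet et al., 2019). For polyhedral penalties in (1), this freedom does not help.

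**Theorem 3.4** (Regularization paths). *For a polyhedral norm, the following are equivalent.*

1. *There is a transport cost $C$ such that, for every sample with $A_n\succ0$ and every $\lambda>0$, some $r>0$ makes $V(\mathcal B_C(r))$ finite and attained at $\hat K_\lambda$.*
2. *The norm is $(d-1)$-admissible.*

*In particular, such a cost exists for the graphical lasso if and only if $d\le3$.*

## 4 Selection of the Regularization Parameter

COP choose $\lambda$ as the $1-\alpha$ quantile of $\|A_n-\Sigma\|_q$, which they estimate by the bootstrap. At that quantile, their ball contains some law with the correct second moment with probability at least $1-\alpha$. For Gaussian data, the same quantile makes the ball of Theorem 2.1 contain the true law itself.

**Proposition 4.1** (Coverage and consistency). *Let the sample be i.i.d. from a zero-mean law $\mathbb Q_0$ with covariance $\Sigma\succ0$, and use an $\ell_p$ penalty.*

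*(a) If $\mathbb Q_0$ is Gaussian, then $\zeta(\mathbb Q_0,\mathbb Q_{n,1})=\|A_n-\Sigma\|_q$. For $p=1$ and $h=1$, the ball contains $\mathbb Q_0$ with probability at least $1-\alpha$ at radius*

$$\lambda=2\max_j\Sigma_{jj}\,\big(\sqrt{t/n}+t/n\big),\qquad t=\log(2d^2/\alpha).$$

*(b) If $\mathbb Q_0=N(0,I)$, the ball of COP never contains the law of $XX^\top$ when $\lambda<\frac\pi8(2n)^{-2/d}$.*

*(c) For general $\mathbb Q_0$ and fixed $d$, let $\lambda_n\to0$ and $h_n=\min\{1,d\lambda_n/\sigma_{\min}(A_n)\}$. Then (6) holds. Almost surely, every sequence of laws drawn from these balls converges weakly to $\mathbb Q_0$.*

When $d\ge\log(2n)$, the lifted ball thus needs a radius bounded away from zero to cover the truth.

## 5 Conclusion

Every norm-penalized estimator (1) is distributionally robust over a metric ball of data distributions. Transport balls around the empirical measure give the same identity precisely for the admissible norms. For the graphical lasso with $d\ge4$, they cannot even reproduce the path. These negative results concern exact equality under a fixed cost. They do not cover approximate equality or costs learned from the sample.

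## A Auxiliary Results

The first lemma is a form of the log-determinant duality used by Banerjee et al. (2008).

**Lemma A.1.** *Let $\mathcal B\subset\mathcal P_2$ be nonempty and convex, and let $\mathcal M$ be the closure of $M(\mathcal B)$.*

*(a) $V(\mathcal B)$ is finite if and only if $\mathcal M$ is bounded and contains a positive definite matrix. In that case $\det$ has a unique maximizer $S$ on $\mathcal M$, $V(\mathcal B)=d+\log\det S$, and $S^{-1}$ is the unique minimizer in (2).*

*(b) Suppose $\|S'-A_n\|_*\le\lambda$ for all $S'\in\mathcal M$. Then $V(\mathcal B)=F(A_n,\lambda)$ if and only if $\hat K^{-1}\in\mathcal M$. In that case the minimizer is $\hat K$, and any $Q\in\mathcal B$ with $M(Q)=\hat K^{-1}$ is a worst case at $\hat K$.*

*Proof.* (a) If $\mathcal M$ is unbounded, the supremum in (2) is infinite for every $K$. If $\mathcal M$ is bounded and consists of singular matrices, convexity gives a common null vector $v$. Then $K=I+tvv^\top$ with $t\to\infty$ shows that $V=-\infty$.

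Otherwise $S$ exists and is unique by strict concavity of $\log\det$. Its optimality gives $\langle S^{-1},S'\rangle\le d$ on $\mathcal M$, so the robust loss at $S^{-1}$ is $d+\log\det S$. At any other $K$ it is at least $\langle K,S\rangle-\log\det K>d+\log\det S$.

(b) By (3), $\langle\hat K,S'\rangle\le d$ on $\mathcal M$. The arithmetic–geometric mean inequality gives $\det(\hat KS')\le1$, with equality only for $S'=\hat K^{-1}$. Now apply (a). ∎

**Lemma A.2.** *Every $\ell_p$ norm is 2-admissible.*

*Proof.* Let $K\succ0$ and $Z\in\partial\|K\|_p$, so that $e_1(KZ)=\|K\|_p>0$. Let $a_j$ be the $\ell_p$ norm of row $j$ of $K$, and $b_j$ the $\ell_q$ norm of row $j$ of $Z$. Hölder's inequality gives $|(KZ)_{jk}|\le a_jb_k$, and then

$$\operatorname{tr}\big((KZ)^2\big)\le\Big(\sum_ja_jb_j\Big)^2\le\|K\|_p^2.$$

Thus $2e_2(KZ)=(\operatorname{tr}KZ)^2-\operatorname{tr}((KZ)^2)\ge0$. ∎

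**Lemma A.3.** *If $Y\in\mathbb S_d\setminus\Gamma_{d-1}$, there are an orthonormal basis $y_1,\dots,y_d$ and unit vectors $v_i\perp y_i$ with $v_i^\top Yv_i<0$ for every $i$.*

*Proof.* Choose $j\le d-1$ with $e_j(Y)<0$. For a unit vector $y$, let $Y_y$ be the compression of $Y$ to $y^\perp$. We use the classical identities

$$\det(sI+Y_y)=y^\top\operatorname{adj}(sI+Y)\,y,\qquad\operatorname{tr}\operatorname{adj}(sI+Y)=\tfrac{d}{ds}\det(sI+Y).$$

Comparing coefficients gives $e_j(Y_y)=y^\top Ty$ for a symmetric $T$ with $\operatorname{tr}T=(d-j)e_j(Y)<0$. A symmetric matrix has constant diagonal in some orthonormal basis. In such a basis for $T$, every $e_j(Y_{y_i})$ is negative, so no $Y_{y_i}$ is positive semidefinite. ∎

**Lemma A.4.** *A norm is $k$-admissible if the defining condition holds at every $K\succ0$ where the norm is differentiable.*

*Proof.* The set $\partial\|K\|$ is the closed convex hull of limits of gradients at points tending to $K$ (Rockafellar, 1970, Theorem 25.6). The cone $\Gamma_k$ is closed and convex. ∎

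## B Proofs for the Paper

### B.1 Proof of Theorem 2.1

Quadratic test functions in (4) give $\zeta(Q,Q')\ge\|M(Q)-M(Q')\|_*$. For $\nu\in\mathcal P_2$ and $B,B'\succeq0$, we claim that

$$\zeta\big(\nu*N(0,B'),\ \nu*N(0,B)\big)=\|B'-B\|_*.\tag{9}$$

This follows from standard Gaussian interpolation; for centered Gaussians and the spectral norm, see Bołbotowski and Bouchitté (2024, Section 4.2). Take independent $U\sim\nu$, $\xi\sim N(0,B)$ and $\xi'\sim N(0,B')$, and put $U_t=U+\sqrt{1-t}\,\xi+\sqrt t\,\xi'$. For $f$ as in (4), Gaussian integration by parts gives

$$Ef(U_1)-Ef(U_0)=\tfrac12\int_0^1\langle B'-B,\ E\nabla^2f(U_t)\rangle\,dt\le\|B'-B\|_*.$$

Together with the quadratic lower bound, this proves (9).

(a) Under (5), the matrix $\hat K^{-1}-(1-h)A_n=hA_n+\lambda\hat Z$ is positive semidefinite, so $Q^*$ is well defined. By (9) it lies in the ball, and $M(Q^*)=\hat K^{-1}$. The ball is convex and its second moments lie within $\lambda$ of $A_n$. Lemma A.1(b) applies.

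(b) Let $a=a_1\ge\dots\ge a_d\ge0$ be the eigenvalues of $\hat KA_n$. Condition (5) reads $(1-h)a\le1$. Since $\operatorname{tr}(\hat KA_n)<d$, we have $a<d$, which proves the first claim.

For an $\ell_p$ norm we show that $a\le d/2$, and we may assume $a>1$. The eigenvalues of $\lambda\hat K\hat Z$ are $1-a_j$. Their sum is positive, so $s=\sum_{j\ge2}(1-a_j)$ lies in $(0,d-1]$. Lemma A.2 and the Cauchy–Schwarz inequality give

$$0\le e_2(\lambda\hat K\hat Z)\le(1-a)s+\frac{d-2}{2(d-1)}s^2.$$

Hence $a\le1+(d-2)/2=d/2$.

(c) Choose $v$ with $v^\top\hat K^{-1}v<(1-h)v^\top A_nv$. Multiply the $n\times d$ data matrix on the left by an orthogonal matrix so that $v^\top X_i=(v^\top A_nv)^{1/2}$ for every $i$. This preserves $A_n$.

Every $Q$ in the ball has the same mean as $\mathbb Q_{n,h}$, because (4) allows all linear functions. Therefore $v^\top M(Q)v\ge(1-h)v^\top A_nv$. So $\hat K^{-1}\notin\mathcal M$, and (6) fails by Lemma A.1(b).

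For the graphical lasso, take $A_n=\mathbf1\mathbf1^\top$ and $\lambda=1$. Then $\hat K=I/2$ satisfies (3), and $a=d/2$. Thus (5) fails for every $h<1-2/d$. ∎

### B.2 Proof of Theorem 3.1

Statement 1 clearly implies statement 2.

**Statement 3 implies statement 1.** By Jensen's inequality, $\|M(Q)-A_n\|_*\le\lambda$ on $\mathcal B_{C_\rho}(\lambda^\rho)$. By Lemma A.1(b), it suffices to find a member with second moment $\hat K^{-1}$. If $\hat Z\succeq0$, take $\mu_i=N(X_i,\lambda\hat Z)$.

In the remaining case, $\rho=1$ and $Y=\hat K^{1/2}\hat Z\hat K^{1/2}$ lies in $\Gamma_{d-1}\setminus\Gamma_d$. The polynomial $\det(sI+Y)$ is negative at $0$ and has positive derivative for $s>0$. So it has exactly one positive root, which is simple. Thus $\hat Z$ is invertible with exactly one negative eigenvalue. Moreover,

$$\langle\hat Z^{-1},\hat K^{-1}\rangle=\operatorname{tr}Y^{-1}=e_{d-1}(Y)/e_d(Y)\le0.$$

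Put $\tau_i=-X_i^\top\hat Z^{-1}X_i$. By (3),

$$\frac1n\sum_i\tau_i=d\lambda-\langle\hat Z^{-1},\hat K^{-1}\rangle\ge\lambda.$$

We can therefore choose $t_i\in[0,\max(\tau_i,0)]$ with average $\lambda$. Set $G_i=X_iX_i^\top+t_i\hat Z$. If $t_i>0$, then $G_i$ has at least $d-1$ positive eigenvalues, and

$$\det G_i=t_i^d\,(1-\tau_i/t_i)\det\hat Z\ge0.$$

Hence $G_i\succeq0$ for all $i$. The laws $\mu_i=N(0,G_i)$ have average cost at most $\lambda$ and average second moment $\hat K^{-1}$.

**Statement 2 implies statement 3.** Suppose $C$ satisfies (8).

*Step 1: a lower bound on the cost.* Fix $K\succ0$, $Z\in\partial\|K\|$ and $\lambda>0$ with $A=K^{-1}-\lambda Z\succeq0$. Take any sample with $A_n=A$. Then $\hat K=K$, and the maximizer $S$ in Lemma A.1(a) has $\det S=\det K^{-1}$.

Let $C(x,\mu)\le\lambda^\rho$. Repeat the sample $m$ times and append $x$, which receives weight $\varepsilon=1/(mn+1)$. The closed moment set of the new ball contains $(1-\varepsilon)S+\varepsilon M(\mu)$. Applying (8) and then evaluating the objective of (1) at $K$,

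$$\begin{aligned}d+\log\det\big((1-\varepsilon)S+\varepsilon M(\mu)\big)&\le F\big((1-\varepsilon)A+\varepsilon xx^\top,\lambda\big)\\&\le d+\log\det S+\varepsilon\langle K,xx^\top-A\rangle.\end{aligned}$$

Let $m\to\infty$ and use $\langle K,A\rangle=d-\lambda\|K\|$. This gives

$$\langle S^{-1},M(\mu)\rangle\le x^\top Kx+\lambda\|K\|.$$

Taking $\mu=\delta_x$ and scaling $x$ to infinity gives $S^{-1}\preceq K$. The determinants agree, so $S=K^{-1}$.

The resulting inequality is homogeneous in $K$, and for any $\lambda$ the requirement $A\succeq0$ holds after scaling $K$ down. Hence

$$\langle K,M(\mu)-xx^\top\rangle\le\|K\|\,C(x,\mu)^{1/\rho}\quad\text{for all }K\succ0,\ x,\ \mu.\tag{10}$$

*Step 2: the case of equality.* Let the norm be differentiable at $K\succ0$ with gradient $Z$. Take $\lambda$ small enough that $A\succ0$, and any sample with $A_n=A$. By Step 1, $K^{-1}$ is a limit of second moments from the ball.

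Along a subsequence, the corresponding $M(\mu_i)$ converge to matrices $G_i\succeq0$, and the $C(X_i,\mu_i)^{1/\rho}$ converge to numbers $t_i$ with $\frac1n\sum_it_i^\rho\le\lambda^\rho$. Put $\Delta_i=G_i-X_iX_i^\top$. By (10), $\langle K',\Delta_i\rangle\le t_i\|K'\|$ for all $K'\succ0$. Therefore

$$\lambda\|K\|=\frac1n\sum_i\langle K,\Delta_i\rangle\le\|K\|\,\frac1n\sum_it_i\le\lambda\|K\|.$$

Equality holds throughout. So the $t_i$ average to $\lambda$, and $K$ minimizes $t_i\|\cdot\|-\langle\cdot,\Delta_i\rangle$ over the positive definite cone. Differentiating gives $\Delta_i=t_iZ$, that is,

$$X_iX_i^\top+t_iZ\succeq0\quad\text{for all }i.$$

*Case 1: $\rho>1$.* Equality in Jensen's inequality forces $t_i=\lambda$ for all $i$. A sample containing the origin then gives $Z\succeq0$.

*Case 2: $\rho=1$.* Suppose $K^{1/2}ZK^{1/2}\notin\Gamma_{d-1}$. For small $\lambda$, also $Y=A^{-1/2}ZA^{-1/2}\notin\Gamma_{d-1}$. Take $y_i,v_i$ from Lemma A.3, and use the sample $X_i=\sqrt d\,A^{1/2}y_i$ with $n=d$. Testing the last display against $A^{-1/2}v_i$ gives $t_i\,v_i^\top Yv_i\ge0$. Thus every $t_i$ is zero, a contradiction.

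Lemma A.4 completes the proof. ∎

### B.3 Proof of Corollary 3.2

Let $\psi[K]$ have entries $\operatorname{sign}(K_{jk})|K_{jk}|^{p-1}$. For $1<p<\infty$, it is a positive multiple of the gradient of $\|K\|_p$ at $K\ne0$. The same holds for $p=1$ when $K$ has no zero entry.

We use Theorem 2.5 of Guillot et al. (2015), which builds on FitzGerald and Horn (1977) and Hiai (2009). For $1<p<\infty$ it gives two facts:

- If $p\in\mathcal I_d$, then $\psi[K]\succeq0$ for every $K\succeq0$.
- If $p\notin\mathcal I_d$, there are $K_0\succeq0$ of rank at most 2 and a vector $z$ with $z^\top\psi[K_0]z<0$.

*Sufficiency in (a) and (b).* The first fact gives $d$-admissibility for $p\in\mathcal I_d\cap(1,\infty)$. For $p=\infty$, the norm equals $\max_jK_{jj}$ on the positive definite cone, so its subgradients there are nonnegative diagonal matrices. Lemma A.2 covers $p=1$, $d=2$ in (a), and all $d\le3$ in (b).

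*Necessity in (a) and (b).* Let $p\notin\mathcal I_d$, so $d\ge3$. For $p>1$, take $K_0$ and $z$ from the second fact. For $p=1$, take

$$K_0=\mathbf1\mathbf1^\top+ss^\top,\qquad s=(2,-2,0,\dots,0)^\top,\qquad z=(1,1,-2,0,\dots,0)^\top.$$

Then $K_0$ has no zero entry and $z^\top\psi[K_0]z=-4$. In both cases $\psi$ is continuous near $K_0$. Hence the norm is not $d$-admissible.

Now let $d\ge4$, and suppose the norm is $(d-1)$-admissible, hence 3-admissible. For small $\varepsilon>0$, write $K_\varepsilon=K_0+\varepsilon zz^\top=UU^\top$, where $U$ is $d\times3$ with last column $\sqrt\varepsilon z$. Approximating $K_\varepsilon$ by positive definite matrices gives

$$e_j(U^\top\psi[K_\varepsilon]U)=e_j(K_\varepsilon\psi[K_\varepsilon])\ge0,\qquad j=1,2,3.$$

So the $3\times3$ matrix $U^\top\psi[K_\varepsilon]U$ is positive semidefinite, and $z^\top\psi[K_\varepsilon]z\ge0$. Letting $\varepsilon\to0$ gives a contradiction.

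*(c)* Suppose an ordinary cost $c$ satisfies (8), and let the norm have gradient $Z$ at $K\succ0$. Let $\beta\ge0$ be the least constant such that

$$\langle K,yy^\top-xx^\top\rangle\le\beta\,c(x,y)^{1/\rho}\quad\text{whenever }c(x,y)<\infty.$$

By (10), $\beta\le\|K\|$. For the sample in Step 1 of Section B.2, Jensen's inequality gives $\langle K,M(Q)-A\rangle\le\beta\lambda$ on the ball. Since $K^{-1}$ is a limit of such moments, $\beta=\|K\|$.

Hence there are matrices $D_m=(y_my_m^\top-x_mx_m^\top)/c(x_m,y_m)^{1/\rho}$ with $\langle K,D_m\rangle\to\|K\|$. For $H\in\mathbb S_d$ and small $t>0$, (10) gives

$$\limsup_m\,\langle H,D_m\rangle\le(\|K+tH\|-\|K\|)/t.$$

Letting $t\to0$ for both $H$ and $-H$ shows that $D_m\to Z$. Thus $\operatorname{rank}Z\le2$. However, the gradient has rank $d\ge3$ at $K=I$ if $1<p<\infty$, and at $K=(d+1)I-\mathbf1\mathbf1^\top$ if $p=1$. ∎

### B.4 Proof of Theorem 3.4

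Statement 2 implies statement 1 by Theorem 3.1 with $\rho=1$. The claim about the graphical lasso follows from the equivalence and Corollary 3.2(b).

Suppose now that $C$ satisfies statement 1 and the norm is not $(d-1)$-admissible. We obtain a contradiction by differentiating the robust estimator with respect to the weights of a suitable sample.

By Lemma A.4, admissibility fails at some $K_0\succ0$ where the norm has a gradient $Z$. The change of variables $x\mapsto K_0^{1/2}x$ carries costs to costs and polyhedral norms to polyhedral norms. So we may assume $K_0=I$ and $Z\notin\Gamma_{d-1}$. Since the norm is polyhedral, $\partial\|K\|=\{Z\}$ on an open cone $\mathcal O$ containing $I$.

*Step 1: the sample.* We construct nonzero $x_1,\dots,x_n$ with $\frac1n\sum_ix_ix_i^\top=I$ and the following property. Write $A(b)=\sum_kb_kx_kx_k^\top$. For each $i$, there are $b\in[0,\infty)^n$ and a unit vector $v$ with

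$$b_i>0,\qquad A(b)=I-vv^\top,\qquad v^\top Zv<0.\tag{11}$$

The conclusion of Lemma A.3 for $Y=Z$ persists under small rotations of the basis. The outer products of the rotated vectors span $\mathbb S_d$, since a quadratic form that vanishes on an open subset of the sphere is zero. Averaging finitely many rotated bases gives $I=\sum_i\beta_iy_iy_i^\top$, where $\beta_i>0$, the $y_iy_i^\top$ span $\mathbb S_d$, and each $y_i$ is orthogonal to a unit vector $v_i$ with $v_i^\top Zv_i<0$.

Extend each $y_i$ to an orthonormal basis of $v_i^\perp$, and let $B$ be the sum of the outer products of the added vectors. For small $\varepsilon>0$, the matrix $I-\varepsilon B$ is still a positive combination of the $y_iy_i^\top$. So $I$ is a positive combination of the outer products of all the vectors. Rescaling them to have equal weights gives the sample. Each point belongs to an orthogonal basis of some $v_i^\perp$ within the sample, which gives (11).

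*Step 2: a weighted problem.* Let $\mathcal E_i$ be the closure of $\{(M(\mu),c):C(x_i,\mu)\le c<\infty\}$. It is convex and contains $(x_ix_i^\top,0)$.

By assumption, some ball $\mathcal B_C(r)$ with $r>0$ has bounded second moments. If $C(x_i,\mu)\le c$, moving a fraction $r/(r+c)$ of the mass at $x_i$ according to $\mu$ stays in that ball. Hence $\operatorname{tr}G\le\kappa(1+c)$ on $\mathcal E_i$, for a constant $\kappa$. For $u\in(0,\infty)^n$, the problem

$$\max_{(G_i,c_i)\in\mathcal E_i}\Big\{\log\det\Big(\sum_iu_iG_i\Big)-\sum_iu_ic_i\Big\}\tag{12}$$

therefore has a solution. The matrix $S=S(u)=\sum_iu_iG_i\succ0$ is unique by strict concavity. Put $L=L(u)=S^{-1}$. Fix one solution and write $G(b)=\sum_ib_iG_i$.

Define $\phi_i(K)=\sup_{(G,c)\in\mathcal E_i}\{\langle K,G\rangle-c\}$. First-order optimality in (12) says that $(G_i,c_i)$ attains $\phi_i(L)$. Consequently, for every $K$,

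$$\phi_i(K)\ge\phi_i(L)+\langle G_i,K-L\rangle,\qquad\langle L,G_i-x_ix_i^\top\rangle\ge0.\tag{13}$$

*Step 3: regularity.* Use primes for the solution at $u'$. By (13), $\langle G_i'-G_i,L'-L\rangle\ge0$. Summing with weights $u_i'$ gives

$$\langle S'-S-G(u'-u),\ L'-L\rangle\ge0.\tag{14}$$

Let $\omega=\max_i|u_i'/u_i-1|$, so that $-\omega S\preceq G(u'-u)\preceq\omega S$. If $\ell_j$ are the eigenvalues of $SL'$, then (14) gives

$$\sum_j(\ell_j-1)^2/\ell_j\le\omega\sum_j|\ell_j-1|.$$

Thus $\max_j|\ell_j-1|\le2d\omega$ when $d\omega\le1/2$, and $L(\cdot)$ is locally Lipschitz. By (13) and $0\preceq G_i\preceq S/u_i$, so is each $\phi_i(L(\cdot))$.

The function

$$\Psi(u)=\min_{K\succ0}\Big\{\sum_iu_i\phi_i(K)-\log\det K\Big\}$$

is concave, and by (13) the minimum is attained at $L(u)$. The vector $(\phi_i(L(u)))_i$ is a supergradient that depends continuously on $u$, so it equals $\nabla\Psi(u)$. By Rademacher's theorem, $L$ and $\nabla\Psi$ are both differentiable at almost every $u$. Call these points *regular*. At a regular point the Hessian of $\Psi$ is symmetric.

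*Step 4: the solutions of (12) trace the penalized path.* Put $\Lambda(u)=\langle L,S-A(u)\rangle/\|L\|\ge0$. We claim that

$$S(u)-A(u)\in\Lambda(u)\,\partial\|L(u)\|\quad\text{for all }u.\tag{15}$$

By continuity, it suffices to treat $u=\gamma w$, where $\gamma>0$ and $w$ is a positive rational probability vector. Such a $w$ describes a sample with repeated points. For $r\ge0$, let

$$\mathcal M_r=\Big\{\sum_iw_iG_i:\ (G_i,c_i)\in\mathcal E_i,\ \sum_iw_ic_i\le r\Big\}.$$

These sets are compact, convex and increasing in $r$, and they contain $A(w)$. For $r>0$, $\mathcal M_r$ is the closure of $M(\mathcal B_C(r))$. Indeed, repeated points can be merged by convexity, and a vanishing excess of cost can be removed by mixing with the empirical measure.

Let $S_r$ maximize the determinant on $\mathcal M_r$. By nesting and uniqueness, $\det S_r=\det S_{r'}$ implies $S_r=S_{r'}$. By assumption and Lemma A.1, each $\hat K_\lambda^{-1}$ equals some $S_r$ with $r>0$.

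The function $\log\det\hat K_\lambda^{-1}=F(A(w),\lambda)-d$ is continuous in $\lambda$. By (3), it tends to $\log\det A(w)$ as $\lambda\to0$. It tends to $\infty$ as $\lambda\to\infty$, because $\lambda\|\hat K_\lambda\|\le d$. Hence every $S_r$ is either $A(w)$ or some $\hat K_\lambda^{-1}$. A solution of (12) has $S(u)=\gamma S_r$ with $r=\sum_iw_ic_i$, so (3) proves (15).

Conversely, fix $\lambda>0$ and $r>0$ with $S_r=\hat K_\lambda^{-1}$. The function $r'\mapsto\log\det S_{r'}$ is concave, nondecreasing and unbounded. It therefore has a supergradient $\gamma>0$ at $r$. For this $\gamma$, a decomposition of $S_r$ solves (12), so

$$S(\gamma w)=\gamma\hat K_\lambda^{-1},\qquad\Lambda(\gamma w)=\gamma\lambda.\tag{16}$$

*Step 5: an inequality at regular points.* Let $u$ be regular with $L\in\mathcal O$. Write $\langle B,B'\rangle_L=\operatorname{tr}(LBLB')$, so that $\langle S,B\rangle_L=\langle L,B\rangle$. Let $H(b)$ be the derivative of $S(\cdot)$ at $u$ in direction $b$. The derivative of $L(\cdot)$ is then $-LH(b)L$.

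By (13), $u'\mapsto\phi_i(L(u'))-\langle G_i,L(u')\rangle$ is minimal at $u$. So the Hessian of $\Psi$ is the form $(a,b)\mapsto-\langle G(a),H(b)\rangle_L$. Its symmetry, and (14) with $u'=u+ta$ and $t\to0$, give for all $a,b\in\mathbb R^n$

$$\langle G(a),H(b)\rangle_L=\langle G(b),H(a)\rangle_L,\qquad\langle G(a)-H(a),H(a)\rangle_L\ge0.\tag{17}$$

Define the linear maps

$$m(b)=\frac{\langle L,G(b)-A(b)\rangle}{\|L\|},\qquad P(b)=A(b)+m(b)Z,\qquad D(b)=G(b)-P(b).$$

Near $u$, (15) reads $S(u')=A(u')+\Lambda(u')Z$. Hence $P(u)=G(u)=S$, and $H(b)=P(b)-\theta(b)Z$ for a linear functional $\theta$. We claim that

$$\langle L,D(b)\rangle=0,\qquad\langle D(b),P(b)\rangle_L\ge0\quad\text{for all }b.\tag{18}$$

The equality follows from $\langle L,Z\rangle=\|L\|$. Using it, the symmetry in (17) for the pair $(a,u)$ reduces to

$$\theta(a)\,\|L\|=\theta(u)\,\langle G(a),Z\rangle_L.$$

Given $b$, choose $s$ so that $a=b-su$ satisfies $\langle G(a),Z\rangle_L=0$. This is possible because $\langle G(u),Z\rangle_L=\|L\|>0$. Then $\theta(a)=0$, so $H(a)=P(b)-sS$ and $G(a)-H(a)=D(b)$. The inequality in (17), with $\langle D(b),S\rangle_L=0$, proves (18).

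*Step 6: the contradiction.* Apply (16) to $w^0=(1/n,\dots,1/n)$ with $\lambda\to0$, so that $\hat K_\lambda\to I$. Regular points are dense, and $L$ and $\Lambda$ are continuous. So there is a sequence of regular points $u=\gamma w$, with $w$ not necessarily normalized, such that

$$L(u)\in\mathcal O,\qquad0<\eta:=\Lambda(u)/\gamma\to0,\qquad\sum_i|w_i-w_i^0|\le\eta.$$

Put $K=\gamma L=(A(w)+\eta Z)^{-1}=I+O(\eta)$. By homogeneity, (18) holds with $K$ in place of $L$.

Let $m_i$ be the value of $m$ at the $i$th coordinate vector. By (13), $m_i\ge0$, and $\sum_iw_im_i=\eta$. So every $m_i$ is $O(\eta)$. Along a subsequence, one fixed index $i_0$ has $m_{i_0}\ge\eta/2$.

Since $\sum_iw_iG_i=K^{-1}$, we may also assume that each $G_i$ converges to some $G_i^\infty\succeq0$. Passing to the limit in (18) at the coordinate vectors gives

$$\operatorname{tr}G_i^\infty=x_i^\top x_i,\qquad x_i^\top G_i^\infty x_i\ge(x_i^\top x_i)^2.$$

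A positive semidefinite matrix with these properties equals $x_ix_i^\top$. Therefore $D(b)\to0$ for each fixed $b$.

Take $b$ and $v$ from (11) for the index $i_0$. Then $P(b)-K^{-1}=-vv^\top+O(\eta)$. By (18) and $D(b)\to0$,

$$0\le\langle D(b),\ P(b)-K^{-1}\rangle_K=-v^\top D(b)v+o(\eta).$$

On the other hand, $G(b)\succeq0$ and $v^\top A(b)v=0$, so

$$v^\top D(b)v=v^\top G(b)v-m(b)\,v^\top Zv\ \ge\ \tfrac12b_{i_0}\,|v^\top Zv|\,\eta.$$

These two inequalities are incompatible as $\eta\to0$. ∎

### B.5 Proof of Proposition 4.1

(a) The identity is (9) with $\nu=\delta_0$. If coordinates $j$ and $k$ have correlation $\varrho$, polarization gives

$$(A_n-\Sigma)_{jk}=\sqrt{\Sigma_{jj}\Sigma_{kk}}\Big[\tfrac{1+\varrho}2\big(\tfrac Tn-1\big)-\tfrac{1-\varrho}2\big(\tfrac{T'}n-1\big)\Big],\qquad T,T'\sim\chi_n^2.$$

The entries involve $d^2$ such variables in total. Each satisfies $|T/n-1|\le2\sqrt{t/n}+2t/n$ with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000, Lemma 1). A union bound finishes the proof.

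(b) For $a\ge0$, the set $\{s\ge0:|s^2-a|\le r\}$ has length at most $\sqrt{2r}$. So a standard normal $\xi$ satisfies $\Pr(|\xi^2-a|\le r)\le\sqrt{4r/\pi}$. Fix the sample and let $X\sim N(0,I)$. Looking only at diagonal entries,

$$\Pr\Big(\min_i\|XX^\top-W_i\|_q\le r\Big)\le n(4r/\pi)^{d/2}.$$

The right side is $1/2$ at $r=\frac\pi4(2n)^{-2/d}$. Every coupling with $\mathbb P_n$ therefore has expected distance at least $r/2$, which bounds the Wasserstein distance of every order from below.

(c) The entries of $\hat Z$ are at most 1 in absolute value, so $\hat Z\succeq-dI$. If $h_n<1$, this gives $h_nA_n+\lambda_n\hat Z\succeq0$, which is (5). If $h_n=1$, (5) is immediate.

Almost surely $A_n\to\Sigma$, $h_n\to0$ and $\mathbb Q_n\to\mathbb Q_0$ weakly. Hence $\mathbb Q_{n,h_n}\to\mathbb Q_0$ weakly. Testing (4) with multiples of $\cos(z^\top x)$ and $\sin(z^\top x)$ shows that the characteristic functions of any member of the ball and of its center differ at $z$ by at most $\lambda_n\|zz^\top\|$. Lévy's continuity theorem completes the proof. ∎
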